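# Sharp minimax constants for classification under Vapnik-Chervonenkis entropy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study binary classification with a model whose Vapnik-Chervonenkis entropy is bounded by a concave function $\varphi$. We determine the largest minimax risk over such models, including its leading constant: it is equivalent to an explicit integral $\Lambda_n(\varphi)$ whenever $\sqrt n\,\Lambda_n(\varphi)\to\infty$. A randomized rule built from the Rademacher penalty with factor one attains this risk adaptively, provided that the weight given to the true model is not too large. Penalized empirical risk minimization comes arbitrarily close to it when, in addition, $\varphi(n)=o(n\Lambda_n(\varphi))$. The main tool is a new maximal inequality, proved without covering numbers, which bounds a Rademacher average by the entropies of random subsamples. It implies that every Rademacher average of a class of VC dimension $V$ is at most $1.4972\sqrt{V/n}$. In this last bound, no constant smaller than $1$ is possible.

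**Keywords** Model selection · Classification · Rademacher penalty · VC entropy · Maximal inequality · Minimax risk

## 1 Introduction

Let $\xi=(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathcal X\times\{0,1\}$. We write $P$ for the law of the pair, $\mu$ for the law of $X$, and $s$ for the Bayes classifier. The loss of a classifier $t$ is
$$l(s,t)=\mathbb P[t(X)\ne Y]-\mathbb P[s(X)\ne Y],$$
and its empirical error is $\gamma_n(t)=n^{-1}\sum_i\mathbb I_{t(X_i)\neq Y_i}$.

Since Vapnik and Chervonenkis (1971), the size of a model $S$ has been measured by the number $\Delta_S(z)$ of vectors $(t(z_i))_i$, $t\in S$, that it produces on a family $z$ of points. The *VC dimension* of $S$ is the largest $k$ such that $\Delta_S(z)=2^k$ for some $z\in\mathcal X^k$. Its *VC entropy* is the distribution-dependent function
$$H_S(k)=\mathbb E\left[\log\Delta_S(X_1,\ldots,X_k)\right].$$
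Koltchinskii (2001) and Bartlett et al. (2002) propose to select a model by means of another measure, the *Rademacher average*
$$R_S(z)=\frac1n\,\mathbb E\left[\sup_{t\in S}\sum_{i=1}^n\varepsilon_i t(z_i)\right],\qquad z\in\mathcal X^n,$$
where the $\varepsilon_i$ are independent uniform signs. Its value is unchanged if $t(z_i)$ is replaced by $\mathbb I_{t(z_i)\ne y_i}$, whatever the labels $y_i$.

Fromont (2007) places this penalty in a family of bootstrap penalties; see Maillard and Saumard (2026) for recent developments. She proves that the resulting rules attain the global minimax risk $\sqrt{V/n}$ of Vapnik and Chervonenkis (1974) up to an unspecified constant. Her experiments also suggest that the correct factor in front of the Rademacher average is $1$. Bounds with unspecified constants cannot tell whether a penalty is calibrated optimally. For this, one has to know both the penalty and the minimax risk to first order.

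The available maximal inequalities are of two kinds. The finite class inequality (Massart, 2000) gives $\mathbb E[R_S]\le\sqrt{H_S(n)/(2n)}$, and the penalties of Boucheron et al. (2000) have the same form. It has a good constant, but its order is too large, by a factor $\sqrt{\log(n/V)}$ for many VC classes and by a power of $n$ for larger ones. Chaining (Dudley, 1978), together with Haussler's (1995) packing bound, gives the right order for VC classes but loses large numerical factors. On the side of lower bounds, Kontorovich and Pinelis (2019) obtain the exact asymptotic risk, about $0.17\sqrt{V/n}$, for the class of all classifiers on $V$ points.

We close this gap for VC entropy conditions. Let
$$c(\beta)=\frac{\beta\tanh\beta-\log\cosh\beta}{\log 2},\qquad 
\Lambda_n(\varphi)=\frac1{2n}\int_0^\infty\varphi\big(n\,c(\beta)\big)\frac{d\beta}{\beta^2}.\tag{1}$$
We call *envelope* a concave nondecreasing function $\varphi$ on $[0,\infty)$ with $0\le\varphi(k)\le k\log2$. If $H_S\le\varphi$, we prove that the mean Rademacher average and the minimax risk are both at most $\Lambda_n(\varphi)$. Conversely, for each $\epsilon>0$, there is a model with $H_S\le\varphi$ on which every rule has maximal risk at least $(1-\epsilon)\Lambda_n(\varphi)-C_\epsilon/\sqrt n$. Thus $\Lambda_n$ plays for these models the role of Pinsker's (1980) constant for ellipsoids. The result covers entropies on both sides of the threshold $\sqrt k$ which appears in the theory of Donsker classes (Talagrand, 1988).

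Several earlier ideas lie behind the proof. Haussler et al. (1994) relate the Shannon entropy of labels to the VC dimension, and Asadi et al. (2018) bound suprema by chaining mutual informations. The closest work is that of Liu and Zadik (2026). They characterize Rademacher averages, up to constants, by integrating information quantities over the noise level of a channel, and this suggested the form of (1). Comparisons between noise and erasures appear in Nair (2010) and Samorodnitsky (2016). The new step is a martingale inequality for two bits, which tensorizes without any loss.

Section 2 states the results, and Section 3 computes the constants on examples. Section 4 establishes the entropy inequalities, from which the theorems are derived in Section 5. Section 6 describes what remains open.

## 2 Model selection

All models are nonempty and at most countable, and logarithms are natural. We set $l(s,S)=\inf_{t\in S}l(s,t)$ and $\hat R_S=R_S(X_1,\ldots,X_n)$. The risk of a randomized rule includes the average over its randomization.

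Let $h(v)=-v\log v-(1-v)\log(1-v)$, and let $\iota(x)=\log2-h((1+x)/2)$ for $|x|\le1$. Then $\iota(x)\ge x^2/2$ and $c(\beta)\log2=\iota(\tanh\beta)$. So $c(\beta)$ is the capacity, in bits, of the binary symmetric channel with correlation $\tanh\beta$. It is even, increases from $0$ to $1$ on $[0,\infty)$, and satisfies
$$c(\beta)\le\frac{\beta^2}{2\log2},\tag{2}$$
the two sides being equivalent at $0$.

For $r\geq0$, define $\rho(r)\in[0,1]$ by $\iota(\rho(r))=\min(r,1)\log2$. The function $\rho$ is concave and nondecreasing, and $\rho(r)\le\sqrt{2r\log2}$. The derivative of $\beta^{-1}\log\cosh\beta$ is $\beta^{-2}c(\beta)\log2$. Splitting the integral below at the point where $c(\beta)=r$ therefore gives
$$\log2\int_0^\infty\min(c(\beta),r)\,\frac{d\beta}{\beta^2}=\rho(r).\tag{3}$$

### 2.1 The size of the Rademacher penalty

**Theorem 1.** *Let $S$ be a model, $z\in\mathcal X^n$ and $a\in\mathbb R^n$. For $\beta>0$, let $J(\beta)$ be a random subset of $\{1,\ldots,n\}$ which contains each $i$ independently with probability $c(a_i\beta)$. Then*
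$$\mathbb E\left[\sup_{t\in S}\sum_{i=1}^na_i\varepsilon_it(z_i)\right]\le\frac12\int_0^\infty\mathbb E\left[\log\Delta_S\big(z_{J(\beta)}\big)\right]\frac{d\beta}{\beta^2}.\tag{4}$$
*In particular, if $H_S\le\varphi$ on the integers for some envelope $\varphi$, then $\mathbb E[\hat R_S]\le\Lambda_n(\varphi)$.*

**Corollary 1.** *If $S$ has VC dimension at most $V\ge1$, then for all $z\in\mathcal X^n$ and $a\in\mathbb R^n$,*
$$\mathbb E\left[\sup_{t\in S}\sum_{i=1}^na_i\varepsilon_it(z_i)\right]\le\kappa\sqrt V\,\|a\|_2,\qquad 
\kappa=\sqrt{\frac2{\log2}}\,\log(1+\sqrt2)=1.4971\ldots$$

*Comments:*

(i) By (3), equality holds in (4) when $S$ shatters $z$. If all $a_i=1$ and one bounds the expectation in the integral by $\min(nc(\beta)\log2,\log\Delta_S(z))$, one obtains
$$R_S(z)\le\frac12\,\rho\left(\frac{\log_2\Delta_S(z)}{n}\right)\le\sqrt{\frac{\log\Delta_S(z)}{2n}}.$$
Theorem 1 thus contains the finite class inequality.

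(ii) Let $Z_1,\ldots,Z_n$ be independent symmetric weights with variance $v$, independent of $\xi$. Conditioning on their absolute values in Corollary 1 gives
$$\mathbb E\left[\sup_{t\in S}\frac1n\sum_{i=1}^nZ_i\mathbb I_{t(X_i)\ne Y_i}\,\middle|\,\xi\right]\le\kappa\sqrt{\frac{vV}n}.$$
For such weights, this removes the exponential moment condition and the term $V\log^2n/n$ from Theorem 4 of Fromont (2007).

(iii) By symmetrization, the mean ideal penalty $\mathbb E[\sup_{t\in S}(\mathbb P[t(X)\neq Y]-\gamma_n(t))]$ is at most $2\kappa\sqrt{V/n}<3\sqrt{V/n}$. The same holds for its estimate by Efron's bootstrap, which is the case where $P$ is the empirical law.

### 2.2 Penalization with factor one

Consider a countable collection of models $\{S_m,\ m\in\mathcal M\}$ and weights $x_m\ge0$ with $\sum_me^{-x_m}\le\Sigma$. We study two rules.

The first is a minimum penalized contrast estimator. Given $\delta\in(0,1)$, set
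$$\mathrm{pen}(m)=\hat R_{S_m}+\frac{2\log\Delta_{S_m}(X_1,\ldots,X_n)}{\delta n}+\frac5\delta\sqrt{\frac{x_m}{2n}}.$$
Let $(\hat m,\tilde s)$ minimize $\gamma_n(t)+\mathrm{pen}(m)$ over $m\in\mathcal M$ and $t\in S_m$. A minimizer exists because only finitely many $x_m$ lie below any given level.

The second rule uses the value of a penalized criterion. Let $N=n+1$. For $z\in\mathcal X^N$ and $y\in\{0,1\}^N$, set
$$\mathrm{crit}(z,y)=\min_{m\in\mathcal M}\left\{\min_{t\in S_m}\frac1N\sum_{i=1}^N\mathbb I_{t(z_i)\ne y_i}+R_{S_m}(z)+\sqrt{\frac{x_m}{2N}}\right\}.$$
To classify a point $x$, draw $K$ uniformly in $\{1,\ldots,N\}$ and fair bits $B_{K+1},\ldots,B_N$. Put
$$z=(X_1,\ldots,X_{K-1},x,X_K,\ldots,X_n),\qquad y^b=(Y_1,\ldots,Y_{K-1},b,B_{K+1},\ldots,B_N).$$
The rule $\check s$ predicts $1$ with probability $\frac12+\frac N2\big(\mathrm{crit}(z,y^0)-\mathrm{crit}(z,y^1)\big)$, which lies in $[0,1]$.

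**Theorem 2.** *Let $\varphi_m$ be envelopes such that $H_{S_m}\le\varphi_m$ under the law of $X$. Then*
$$(1-\delta)\,\mathbb E[l(s,\tilde s)]\le\inf_m\left\{l(s,S_m)+\Lambda_n(\varphi_m)+\frac{2\varphi_m(n)}{\delta n}+\frac5\delta\sqrt{\frac{x_m}{2n}}\right\}+\frac{5\Sigma}{2\delta}\sqrt{\frac\pi{2n}},\tag{5}$$
*and*
$$\mathbb E[l(s,\check s)]\le\inf_m\left\{l(s,S_m)+\Lambda_n(\varphi_m)+\sqrt{\frac{x_m}{2n}}\right\}+\frac\Sigma2\sqrt{\frac\pi{2n}}.\tag{6}$$
*If there is a single model, with weight $0$, the last term of (6) can be omitted.*

*Comments:*

(i) Neither rule uses the envelopes or the law of $X$.

(ii) The construction of $\check s$ is known. It is Cover's (1965) prediction strategy with random completion of the labels, as in Cesa-Bianchi and Shamir (2011); see Foster et al. (2015) for adaptive versions. What is new in Theorem 2 is the term $\Lambda_n$, together with its optimality, to which we now turn.

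### 2.3 The minimax risk

For an envelope $\varphi$, define
$$\mathcal R_n(\varphi)=\sup_{(\mathcal X,\mu,S):\,H_S\le\varphi}\ \ \inf_{\hat s}\ \ \sup_{P:\,X\sim\mu,\ s\in S}\mathbb E[l(s,\hat s)].$$
The infimum runs over all rules. They may be randomized, may depend on $S$ and $\mu$, and need not take their values in $S$.

**Theorem 3.** *For every $\epsilon>0$, there is a constant $C_\epsilon$ such that, for every $n\ge1$ and every envelope $\varphi$,*
$$(1-\epsilon)\Lambda_n(\varphi)-\frac{C_\epsilon}{\sqrt n}\ \le\ \mathcal R_n(\varphi)\ \le\ \Lambda_n(\varphi).$$
*Hence $\mathcal R_n(\varphi)\sim\Lambda_n(\varphi)$ whenever $\sqrt n\,\Lambda_n(\varphi)\to\infty$, where $\varphi$ may depend on $n$.*

*Comments:*

(i) Suppose that $s$ belongs to a model $S_m$ with envelope $\varphi$, that $\Sigma$ is fixed, and that $1+x_m=o(n\Lambda_n(\varphi)^2)$. Then the risk of $\check s$ is at most $(1+o(1))\mathcal R_n(\varphi)$, so adaptation costs nothing at first order. If moreover $\varphi(n)=o(n\Lambda_n(\varphi))$, then for fixed $\delta$ the risk of $\tilde s$ is at most $(1+o(1))\mathcal R_n(\varphi)/(1-\delta)$.

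(ii) The lower bound holds for a known $\mu$ and a model containing $s$. The upper bound needs neither assumption, if the risk is measured against the best element of $S$. These variants of the problem therefore have the same leading constant.

(iii) The proof of the upper bound passes through the mean Rademacher average on $n+1$ points. So Theorem 1 is also sharp, for every envelope, as soon as $\sqrt n\,\Lambda_n(\varphi)\to\infty$.

## 3 Examples

### 3.1 Explicit constants

By (2) and a change of variables,
$$\Lambda_n(\varphi)\le\frac1{\sqrt{32\,n\log2}}\int_0^\infty\frac{\varphi(k)}{k^{3/2}}\,dk.\tag{7}$$
Suppose that $\varphi(k)=V\sigma(k/V)$ for a fixed envelope $\sigma$ which makes this integral finite and nonzero. Substituting $\beta=b\sqrt{V/n}$ in (1) and using dominated convergence, we see that the two sides of (7) are equivalent as $V/n\to0$.

• *Sauer's envelope*

Let
$$\sigma(u)=u\log2\quad(u\le2),\qquad\sigma(u)=u\log u-(u-1)\log(u-1)\quad(u\ge2).$$
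By Sauer's (1972) lemma and the entropy bound on binomial sums, a class of VC dimension at most $V$ satisfies $\log\Delta_S(z)\le V\sigma(k/V)$ for all $z\in\mathcal X^k$. The function $\sigma$ is a continuously differentiable envelope. Two integrations by parts give
$$\int_0^\infty\frac{\sigma(u)}{u^{3/2}}\,du=4\int_2^\infty\frac{du}{\sqrt u\,(u-1)}=8\log(1+\sqrt2).\tag{8}$$
For $\varphi(k)=V\sigma(k/V)$, we obtain
$$\mathcal R_n(\varphi)\sim\kappa\sqrt{V/n}\qquad\text{when }V\to\infty\text{ and }V/n\to0.$$

• *Polynomial envelopes*

Let $\varphi(k)=\min(k\log2,Ak^\alpha)$, where $A>0$ is fixed and $n\to\infty$. If $1/2<\alpha<1$, monotone convergence gives
$$\mathcal R_n(\varphi)\sim\frac{A}{2\,n^{1-\alpha}}\int_0^\infty c(\beta)^\alpha\,\frac{d\beta}{\beta^2}.$$
The finite class inequality only gives the square root of this rate.

If $\alpha=1/2$, the integral in (1) is dominated by the range $n^{-1/2}\ll\beta\ll1$. There the integrand is equivalent to $A\sqrt{n/(2\log2)}/\beta$, so that
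$$\mathcal R_n(\varphi)\sim\frac{A\log n}{\sqrt{32\,n\log2}}.$$

The condition $\varphi(n)=o(n\Lambda_n(\varphi))$ holds for Sauer's envelope and for $\alpha=1/2$. It fails for $\alpha>1/2$.

### 3.2 The intervals problem

The experiments of Lozano (2000), Bartlett et al. (2002) and Fromont (2007) use piecewise constant classifiers. Let $S_D$ consist of the classifiers on $z=(1,\ldots,n)$ with at most $D\le n$ pieces. Its VC dimension is $D$.

**Proposition 1.** *Let $\ell\ge1$ be an integer and $D=\lceil n/\ell^2\rceil$. Then*
$$\liminf_{n\to\infty}\frac{R_{S_D}(z)}{\sqrt{D/n}}\ge\frac\ell{\ell+1}.$$

**Proof:** We cut the walk $W_k=\varepsilon_1+\cdots+\varepsilon_k$ into stages, as Neveu and Pitman (1989) do for Brownian motion. Stage $j$ ends when $(-1)^{j-1}W$ first falls $\ell$ below its maximum over that stage. Let $M_j$ be the height of this maximum above the starting value of the stage.

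The pairs formed by the duration of stage $j$ and $M_j$ are i.i.d. The distance to the running maximum needs $2(i+1)$ steps on average to go from $i$ to $i+1$, so the mean duration is $\ell(\ell+1)$. Wald's identity gives $\mathbb E[M_j]=\ell$.

Let $k_n$ be the number of stages completed at time $n$. Define signs $u_i$ which start at $+1$ and change just after a time at which the maximum of each completed stage is attained. They form at most $k_n+1$ pieces, and
$$\sum_{i\le n}\varepsilon_iu_i\ge\sum_{j\le k_n}(M_j+\ell)-\ell.$$
Almost surely, $k_n/n\to1/(\ell(\ell+1))$. So $k_n+1\le D$ eventually, and the right side is equivalent to $2n/(\ell+1)$. The maximum of the left side over all sign sequences with at most $D$ pieces is nonnegative and has mean $2nR_{S_D}(z)$. Fatou's lemma concludes the proof. □

The best constant in Corollary 1 therefore lies in $[1,\kappa]$. On these models, for large $\ell$ and $n$, the deterministic quantity $\kappa\sqrt{D/n}$ exceeds the Rademacher average by a factor smaller than $3/2$.

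## 4 Entropy inequalities

We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information.

### 4.1 An inequality for two bits

The first lemma says that, for a given odds ratio, the fraction of the entropy of one bit revealed by another is largest in the symmetric case. It is proved in the Appendix.

**Lemma 1.** *Let $\beta>0$, and let $(\varepsilon,U)$ take values in $\{-1,1\}^2$ with positive probabilities satisfying $p_{++}p_{--}=e^{4\beta}p_{+-}p_{-+}$. Then*
$$I(\varepsilon;U)\le c(\beta)\,\mathrm{Ent}(U).$$

We deduce from it a martingale inequality, by exhibiting a suitable concave function in the manner of Burkholder (1984).

**Lemma 2.** *Let $\varepsilon$ and $U$ take values in $\{-1,1\}$, with $\mathbb E[\varepsilon]=0$. Let $(\mathcal F_\beta)_{\beta>0}$ be a nondecreasing family of finite $\sigma$-fields, which is trivial for small $\beta$ and changes at finitely many points. Then*
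$$\mathbb E[\varepsilon U]\le\int_0^\infty\Big(c(\beta)\,\mathrm{Ent}(U\mid\mathcal F_\beta)+I(\varepsilon;\mathcal F_\beta)\Big)\frac{d\beta}{\beta^2}.\tag{9}$$

**Proof:** For $(x,y)\in[-1,1]^2$, set
$$G_\beta(x,y)=\max\left\{\mathbb E[\varepsilon'U']-\frac{\log2-\mathrm{Ent}(\varepsilon'\mid U')}\beta\right\},$$
where the maximum is over the laws of a pair of signs $(\varepsilon',U')$ with means $x$ and $y$. Conditional entropy is concave in the joint law, and the constraints are linear. Hence $G_\beta$ is concave.

• *The derivative in $\beta$*

We have $\log2-\mathrm{Ent}(\varepsilon'\mid U')=\iota(x)+I(\varepsilon';U')$. Suppose that $|x|,|y|<1$. The admissible laws form a segment, along which one adds the same mass to $p_{++}$ and $p_{--}$ and removes it from the two other cells. In this direction, the derivative of the maximized quantity is
$$4-\frac1\beta\log\frac{p_{++}p_{--}}{p_{+-}p_{-+}}.$$
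It decreases from $+\infty$ to $-\infty$, so the maximizer has odds ratio $e^{4\beta}$. By Lemma 1, its mutual information is at most $c(\beta)h((1+y)/2)$. This also holds when $|x|=1$ or $|y|=1$, since the mutual information then vanishes.

As a function of $1/\beta$, $G_\beta(x,y)$ is a maximum of affine functions with bounded slopes. It is thus locally Lipschitz in $\beta$, and its derivative, where it exists, can be computed at the maximizer. For almost every $\beta$,
$$\partial_\beta G_\beta(x,y)\le\frac{\iota(x)+c(\beta)\,h((1+y)/2)}{\beta^2}.\tag{10}$$

• *Integration along the filtration*

Let $g(\beta)=\mathbb E\big[G_\beta(\mathbb E[\varepsilon|\mathcal F_\beta],\mathbb E[U|\mathcal F_\beta])\big]$. At a point where $\mathcal F_\beta$ changes, $g$ can only jump downwards, by Jensen's inequality. Since $\varepsilon$ is uniform, $\mathbb E[\iota(\mathbb E[\varepsilon|\mathcal F_\beta])]=I(\varepsilon;\mathcal F_\beta)$. So between such points, (10) bounds $g'$ by the integrand of (9).

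It remains to look at the two ends. Using the conditional law of $(\varepsilon,U)$ as a candidate in $G_\beta$ gives
$$g(\beta)\ge\mathbb E[\varepsilon U]-\frac{\log2}{\beta}.$$
For any candidate, with $Z=\mathbb E[\varepsilon'|U']$, the maximized quantity is
$$\mathbb E\left[ZU'-\frac{\iota(Z)}\beta\right]\le\mathbb E\left[|Z|-\frac{Z^2}{2\beta}\right]\le\frac\beta2.$$
Thus $\liminf_{\beta\to\infty}g(\beta)\ge\mathbb E[\varepsilon U]$ and $\limsup_{\beta\to0}g(\beta)\le0$, which proves (9). □

### 4.2 Tensorization

For a random set $J$ independent of a vector $U$, we write $\mathbb E_J[\mathrm{Ent}(U_J)]=\sum_A\mathbb P[J=A]\,\mathrm{Ent}((U_i)_{i\in A})$.

**Proposition 2.** *Let $\varepsilon$ be uniform on $\{-1,1\}^n$, and let $U\in\{-1,1\}^n$ have any joint law with $\varepsilon$. Let $J(\beta)$ be as in Theorem 1, independent of $(\varepsilon,U)$. Then*
$$\sum_{i=1}^na_i\,\mathbb E[\varepsilon_iU_i]\le\int_0^\infty\mathbb E_J\big[\mathrm{Ent}(U_{J(\beta)})\big]\frac{d\beta}{\beta^2}.$$

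**Proof:** After changing the signs of some $\varepsilon_i$, we may assume that $a_i\ge0$. We use induction on $n$, the case $n=0$ being trivial.

Let $T_1,\ldots,T_n$ be independent uniform variables on $(0,1)$, independent of $(\varepsilon,U)$. Take $J(\beta)=\{i:T_i\le c(a_i\beta)\}$ and $J'=J(\beta)\setminus\{n\}$. By the chain rule,
$$\mathbb E_J\big[\mathrm{Ent}(U_{J(\beta)})\big]=\mathbb E_J\big[\mathrm{Ent}(U_{J'}\mid\varepsilon_n)\big]+\mathbb E_J\big[I(\varepsilon_n;U_{J'})+c(a_n\beta)\,\mathrm{Ent}(U_n\mid U_{J'})\big].$$
We integrate both terms against $d\beta/\beta^2$.

Given $\varepsilon_n$, the other signs are still independent and uniform. By the induction hypothesis, applied conditionally on $\varepsilon_n$, the first integral is at least $\sum_{i<n}a_i\mathbb E[\varepsilon_iU_i]$.

The second integral is nonnegative, which is enough if $a_n=0$. Otherwise, fix $T_1,\ldots,T_{n-1}$. The $\sigma$-fields generated by $U_{J'}$, indexed by $a_n\beta$, satisfy the assumptions of Lemma 2. After the corresponding change of variable, that lemma bounds the second integral from below by $a_n\mathbb E[\varepsilon_nU_n]$. □

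## 5 Proofs of Theorems 1, 2 and 3

### 5.1 Proof of Theorem 1 and Corollary 1

Let $\hat t$ be a function of $\varepsilon$ which attains the supremum in (4), and let $U_i=2\hat t(z_i)-1$. The left side of Proposition 2 is then twice the left side of (4). Moreover $\mathrm{Ent}(U_A)\le\log\Delta_S(z_A)$ for every set $A$. This proves (4).

Take $a_i=1$ and $z=(X_1,\ldots,X_n)$. The mean of $\log\Delta_S(z_{J(\beta)})$ is $\mathbb E[H_S(|J(\beta)|)]$, which is at most $\varphi(nc(\beta))$ by concavity. Hence $\mathbb E[\hat R_S]\le\Lambda_n(\varphi)$.

For Corollary 1, (2) gives $\mathbb E|J(\beta)|\le\beta^2\|a\|_2^2/(2\log2)$. By Sauer's bound and the concavity of $\sigma$, the right side of (4) is at most
$$\frac V2\int_0^\infty\sigma\left(\frac{\beta^2\|a\|_2^2}{2V\log2}\right)\frac{d\beta}{\beta^2}=\frac{\sqrt V\,\|a\|_2}{\sqrt{32\log2}}\int_0^\infty\frac{\sigma(u)}{u^{3/2}}\,du.$$
By (8), this equals $\kappa\sqrt V\|a\|_2$. □

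### 5.2 Proof of Theorem 2

Let $F_m$ be functions of $k$ independent variables with $\mathbb E[F_m]\le0$. Suppose that changing one variable changes $F_m$ by at most $b/k$. McDiarmid's (1989) inequality states that $\mathbb P[F_m>u]\le e^{-2ku^2/b^2}$ for $u\geq0$. A union bound and an integration give
$$\mathbb E\left[\sup_m\left(F_m-b\sqrt{\frac{x_m}{2k}}\right)\right]\le\frac{b\,\Sigma}2\sqrt{\frac\pi{2k}}.\tag{11}$$

• *The minimum penalized contrast estimator*

Let $\Gamma_m=\sup_{t\in S_m}\{(1-\delta)l(s,t)-\gamma_n(t)+\gamma_n(s)\}$. We first show that
$$\mathbb E[\Gamma_m]\le\mathbb E[\hat R_{S_m}]+\frac{2H_{S_m}(n)}{\delta n}.\tag{12}$$

The label may be generated as follows. Given $X$, draw a Bernoulli variable $Z$ with parameter $|2\mathbb P[Y=1|X]-1|$, and an independent uniform sign $\varepsilon$. Set $Y=1-s(X)$ if $Z=0$ and $\varepsilon=1$, and $Y=s(X)$ otherwise. With $f_t=Z\,\mathbb I_{t(X)\ne s(X)}$, we have
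$$l(s,t)=\mathbb E[f_t],\qquad\mathbb I_{t(X)\ne Y}-\mathbb I_{s(X)\ne Y}=f_t-(1-Z)\,\varepsilon\,\mathbb I_{t(X)\ne s(X)}.$$
Write $f_{t,i}$ for the value of $f_t$ on the $i$th observation. Then
$$n\Gamma_m\le\sup_{t\in S_m}\sum_{i}(1-Z_i)\varepsilon_i\mathbb I_{t(X_i)\ne s(X_i)}+\sup_{t\in S_m}\sum_i\big((1-\delta)\mathbb E[f_t]-f_{t,i}\big).$$
By Jensen's inequality, restoring the terms with $Z_i=1$ can only increase the mean of the first supremum. This mean is therefore at most $n\mathbb E[\hat R_{S_m}]$.

For the second supremum we use shifted symmetrization (see Zhivotovskiy and Hanneke, 2018). Introduce an independent sample, with values $f'_{t,i}$, and new signs $\varepsilon'_i$. Its mean is at most that of $\sup_tA_t$, where
$$A_t=\sum_i\left(\Big(1-\frac\delta2\Big)\varepsilon_i'(f'_{t,i}-f_{t,i})-\frac\delta2(f'_{t,i}+f_{t,i})\right).$$
Condition on both samples. Since $(f'-f)^2\le f'+f$ for binary values, $\mathbb E[e^{\delta A_t}]\le1$. The number of distinct $A_t$ is at most the number of traces of $S_m$ on the $2n$ points. Hence $\mathbb E[\sup_tA_t]\le H_{S_m}(2n)/\delta\le2H_{S_m}(n)/\delta$, and (12) follows.

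Now set
$$F_m=\Gamma_m-\hat R_{S_m}-\frac{2\log\Delta_{S_m}(X_1,\ldots,X_n)}{\delta n}.$$
Changing one observation changes $F_m$ by at most $(3+2\delta^{-1}\log2)/n\le5/(\delta n)$. So (11) applies with $b=5/\delta$, and it bounds $\mathbb E[\Gamma_{\hat m}-\mathrm{pen}(\hat m)]$. For every $m$ and every $t\in S_m$,
$$(1-\delta)\,l(s,\tilde s)\le\Gamma_{\hat m}-\mathrm{pen}(\hat m)+\gamma_n(t)-\gamma_n(s)+\mathrm{pen}(m).$$
Taking expectations and using Theorem 1 gives (5).

• *The randomized rule*

Fix $z\in\mathcal X^N$ and $y\in\{0,1\}^N$. Let $\Phi_k$ be the mean of $N\,\mathrm{crit}(z,\cdot)$ when the first $k$ labels are those of $y$ and the others are fair bits. By construction, the probability of predicting $y_k$ incorrectly at position $k$ is $\frac12+\Phi_k-\Phi_{k-1}$. The average of these probabilities over $k$ is
$$\frac12+\mathrm{crit}(z,y)-\frac{\Phi_0}N.$$

When all labels are fair bits, the minimal empirical error over $S_m$ has mean $\frac12-R_{S_m}(z)$. Applying (11) with $b=1$ and $k=N$, we get
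$$\frac12-\frac{\Phi_0}N\le\frac\Sigma2\sqrt{\frac\pi{2N}}.$$
For a single model with weight $0$, the left side vanishes.

Inserting a test pair at position $K$ in $\xi$ yields an i.i.d. sample of size $N$, independent of $K$. For this sample, Theorem 1 gives
$$\mathbb E[\mathrm{crit}]\le\inf_m\left\{\inf_{t\in S_m}\mathbb P[t(X)\ne Y]+\Lambda_N(\varphi_m)+\sqrt{\frac{x_m}{2N}}\right\}.$$
Finally $\Lambda_N\le\Lambda_n$, because $\varphi(k)/k$ is nonincreasing for any envelope. This proves (6). □

### 5.3 Proof of Theorem 3

The upper bound is the single model case of (6). For the lower bound, we split the space into blocks and put an orthogonal code on each. The noise level of a block is chosen so that its code has rate just above capacity. Fix $\eta\in(0,1/4)$.

• *Decomposition of the envelope*

Let $\lambda$ be the measure on $(0,\infty]$ such that $\lambda((k,\infty])\log2$ is the right derivative of $\varphi$ at $k$. Its mass is at most $1$. By (3),
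$$\varphi(k)=\log2\int\min(k,u)\,\lambda(du),\qquad2\Lambda_n(\varphi)=\int\rho(u/n)\,\lambda(du).$$

Let $u_j=(1+\eta)^j$ for $0\le j\le q$, where $q$ is the largest integer with $u_q\le n$. Set
$$p_j=\lambda([u_j,u_{j+1}))\ \ (j<q),\qquad p_q=\lambda([u_q,\infty]),\qquad d_j=\lfloor p_ju_j\rfloor.$$
On the interval defining $p_j$, we have $\rho(u/n)\le(1+\eta)\rho(u_j/n)$. This follows from the concavity of $\rho$, together with $\rho((1+\eta)u_q/n)=1$ for the last interval.

Choose an integer $D\ge1/\eta$, depending only on $\eta$, such that
$$\frac8{\eta^2d\log2}+\frac{2^{-\eta d/2}}{\eta^2}\le\eta\qquad\text{for all }d\ge D.\tag{13}$$
Let $\mathcal J=\{j:d_j\ge D\}$. If $j\notin\mathcal J$, then $p_j<D/u_j$, so that $p_j\rho(u_j/n)\le D\sqrt{2\log2/(nu_j)}$. These bounds form a geometric series. The range $u<1$ contributes at most $\sqrt{2\log2/n}$. Hence, for a constant $C$ depending only on $\eta$,
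$$2\Lambda_n(\varphi)\le(1+\eta)\sum_{j\in\mathcal J}p_j\rho(u_j/n)+\frac C{\sqrt n}.\tag{14}$$

• *A least favourable model*

Let $\mathcal X$ be the disjoint union of the blocks $\mathbb F_2^{d_j}$, $j\in\mathcal J$, and of one extra point. The law $\mu$ spreads the mass $p_j$ uniformly on block $j$ and gives the remaining mass to the extra point.

For $\theta=(\theta_j)\in\prod_{j\in\mathcal J}\mathbb F_2^{d_j}$, let $t_\theta(x)=\langle\theta_j,x\rangle\bmod2$ on block $j$, and $t_\theta=0$ at the extra point. Let $S$ be the set of all $t_\theta$. On $k_j$ points of block $j$, it has at most $2^{\min(k_j,d_j)}$ traces. By Jensen's inequality,
$$H_S(k)\le\log2\sum_{j\in\mathcal J}\min(kp_j,d_j)\le\log2\sum_{j\in\mathcal J}p_j\min(k,u_j)\le\varphi(k).$$

For $j\in\mathcal J$, we have $(1-\eta)p_ju_j\le d_j\le np_j$. Define
$$\rho_j=\rho\left(\frac{(1-\eta)d_j}{np_j}\right)\in(0,1),\qquad\text{so that}\qquad\rho_j\ge(1-\eta)^2\rho(u_j/n).\tag{15}$$
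Under $P_\theta$, given $X$ in block $j$, the label equals $t_\theta(X)$ with probability $(1+\rho_j)/2$. It equals $0$ at the extra point. The Bayes classifier is $t_\theta$.

• *The risk on one block*

Consider any rule. For $x$ in block $j$, let $g(x)\in[-1,1]$ be the conditional mean of $(-1)^{\hat s(x)}$ given the data. Its Fourier coefficients are
$$\hat g_j(v)=2^{-d_j}\sum_xg(x)(-1)^{\langle v,x\rangle}.$$
Under $P_\theta$, block $j$ contributes $\frac12p_j\rho_j(1-\mathbb E_\theta[\hat g_j(\theta_j)])$ to the risk. By Parseval's identity, the random set $\mathcal L=\{v:\hat g_j(v)\ge\eta\}$ has at most $\eta^{-2}$ elements. We show that it rarely contains $\theta_j$, by the argument of Wolfowitz's (1957) strong converse.

Fix the components of $\theta$ other than $\theta_j$. Let $Q$ be the law of the sample when the labels in block $j$ are fair bits. It does not depend on $\theta_j$. The log-likelihood ratio of the sample under $P_\theta$ with respect to $Q$ is
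$$L=\sum_{i:\,X_i\in\text{ block }j}\log(1+\rho_j\omega_i),$$
where $\omega_i=1$ if $Y_i=t_\theta(X_i)$ and $\omega_i=-1$ otherwise. Since $x\log^2x\le(x-1)^2$ for $x>0$,
$$\mathbb E_\theta[L]=np_j\,\iota(\rho_j)=(1-\eta)d_j\log2,\qquad\mathrm{Var}_\theta(L)\le np_j\rho_j^2\le2d_j\log2.$$
Split according to whether $L$ exceeds $(1-\eta/2)d_j\log2$. Chebyshev's inequality and a change of measure give
$$\mathbb P_\theta[\theta_j\in\mathcal L]\le\frac8{\eta^2d_j\log2}+2^{(1-\eta/2)d_j}\,Q[\theta_j\in\mathcal L].$$
The average of $Q[\theta_j\in\mathcal L]$ over $\theta_j$ is at most $\eta^{-2}2^{-d_j}$. By (13), the average of the left side is at most $\eta$. So the average of $\mathbb E_\theta[\hat g_j(\theta_j)]$ is at most $2\eta$.

Summing over the blocks, the risk averaged over a uniform $\theta$ is at least $\frac12(1-2\eta)\sum_{j\in\mathcal J}p_j\rho_j$. With (14) and (15), this gives
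$$\mathcal R_n(\varphi)\ge\frac{(1-2\eta)(1-\eta)^2}{1+\eta}\,\Lambda_n(\varphi)-\frac C{\sqrt n}.$$
It remains to take $\eta$ small enough in terms of $\epsilon$. □

## 6 Conclusion

When $\sqrt n\,\Lambda_n(\varphi)$ is large, the worst Rademacher penalty and the worst minimax risk permitted by a VC entropy bound agree to first order. In this sense the factor one suggested by Fromont's experiments is optimal: it is attained, and no rule has a risk bound with a smaller factor for all such models.

Three questions remain. First, the least favourable models for Sauer's envelope need not have VC dimension $V$. So $\kappa$ is exact under the entropy condition, whereas under a condition on the VC dimension we only locate the best constant for Rademacher averages in $[1,\kappa]$. Second, when $\varphi(n)/n$ is comparable to $\Lambda_n(\varphi)$, we reach the exact constant only with the randomized rule. Third, our results concern the global minimax risk, and they do not give the exact constants under margin conditions.

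## Appendix: Proof of Lemma 1

Let $k=e^{2\beta}$. The conditional odds of $\{U=1\}$ given the two values of $\varepsilon$ are $rk$ and $r/k$, for some $r>0$. Let $v\mapsto Av+B(1-v)$ be the affine function which agrees with $h$ at the two corresponding conditional probabilities. Its value at $v=\mathbb P[U=1]$ is $\mathrm{Ent}(U\mid\varepsilon)$. It is therefore enough to prove that
$$Av+B(1-v)\ge(1-c(\beta))\,h(v)\qquad\text{for all }v\in[0,1].\tag{16}$$

• *Computation of the chord*

Let $\tilde h(x,y)=(x+y)h(x/(x+y))$. Then
$$\partial_x\tilde h=\log(1+y/x),\qquad\partial_y\tilde h=\log(1+x/y),$$
and $Ax+By=\tilde h(x,y)$ whenever $x/y\in\{rk,r/k\}$. Use this identity at the points $(k^{\pm1},1/r)$ and then at the points $(r,k^{\pm1})$. We get $A=\Psi(1/r)$ and $B=\Psi(r)$, where
$$\Psi(r)=\frac1{k-1/k}\int_{1/k}^k\log\left(1+\frac rx\right)dx.$$
For $r=1$ the chord is horizontal, so $\Psi(1)=h(1/(1+k))=(1-c(\beta))\log2$.

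Consider the closed convex set $\mathcal K=\{(a,b):e^{-a}+e^{-b}\le1\}$. By Gibbs' inequality, $av+b(1-v)\ge h(v)$ for all $(a,b)\in\mathcal K$. So (16) follows if we show that
$$\frac{\log2}{\Psi(1)}\big(\Psi(1/r),\Psi(r)\big)\in\mathcal K.\tag{17}$$

Substituting $1/x$ for $x$ on $[1/k,1]$ gives
$$\Psi(r)=\frac2{k-1/k}\int_1^kN_x(r)\,\frac{dx}x,\qquad N_x(r)=\frac x2\log\left(1+\frac rx\right)+\frac1{2x}\log(1+rx).$$
The point in (17) is thus an average of the analogous points with $N_x$ in place of $\Psi$. By convexity, it is enough to treat each $N_x$.

• *One component*

Fix $x>1$. Write $N=N_x$, $z=(x+1/x)/2>1$ and $\psi=N\log2/N(1)$. Then
$$N'(w)=\frac{1+wz}{1+2wz+w^2}.$$
By symmetry, we have to prove that
$$F(w)=e^{-\psi(w)}+e^{-\psi(1/w)}\le1\qquad\text{for }0<w\le1.$$
Since $F(1)=F(0+)=1$, it is enough to check this at the critical points of $F$. At such a point,
$$e^{-\psi(1/w)}=e^{-\psi(w)}\,\frac{w^2N'(w)}{N'(1/w)}=e^{-\psi(w)}\,\frac{w(1+wz)}{w+z}.$$
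Hence $F(w)=e^{M(w)-\psi(w)}$, where
$$M(w)=\log\frac{z+2w+zw^2}{z+w}.$$

We show that $M\le\psi$ on the whole of $[0,1]$. We have $M(0)=N(0)=0$, $M(1)=\log2$, and
$$M'(w)=\frac{z(1+2wz+w^2)}{(z+w)(z+2w+zw^2)}.$$
With $y=(w+1/w)/2$, this gives
$$\frac{M'(w)}{N'(w)}=\frac1z\cdot\frac{y+z}{y+(z+1/z)/2}\cdot\frac{y+z}{y+1/z}.$$
Since $z>1$, the last two factors decrease with $y$, and $y$ decreases with $w$ on $(0,1]$. So $M'/N'$ increases, which means that $M$ is a convex function of $N$. Therefore
$$M(w)\le\frac{N(w)}{N(1)}\,M(1)=\psi(w).$$
This proves (17), and Lemma 1. □

## References

Asadi, A., Abbe, E., & Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *Adv. Neural Inf. Process. Syst.*, *31*.

Bartlett, P., Boucheron, S., & Lugosi, G. (2002). Model selection and error estimation. *Mach. Learn.*, *48*, 85–113.

Boucheron, S., Lugosi, G., & Massart, P. (2000). A sharp concentration inequality with applications. *Random Struct. Algorithms*, *16*, 277–292.

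Burkholder, D. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, *12*, 647–702.

Cesa-Bianchi, N., & Shamir, O. (2011). Efficient online learning via randomized rounding. *Adv. Neural Inf. Process. Syst.*, *24*.

Cover, T. (1965). Behavior of sequential predictors of binary sequences. In *Trans. Fourth Prague Conf. on Information Theory, Statistical Decision Functions, Random Processes*, 263–272.

Dudley, R. (1978). Central limit theorems for empirical measures. *Ann. Probab.*, *6*, 899–929.

Foster, D., Rakhlin, A., & Sridharan, K. (2015). Adaptive online learning. *Adv. Neural Inf. Process. Syst.*, *28*.

Fromont, M. (2007). Model selection by bootstrap penalization for classification. *Mach. Learn.*, *66*, 165–207.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *J. Comb. Theory A*, *69*, 217–232.

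Haussler, D., Kearns, M., & Schapire, R. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Mach. Learn.*, *14*, 83–113.

Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Trans. Inf. Theory*, *47*, 1902–1914.

Kontorovich, A., & Pinelis, I. (2019). Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Ann. Stat.*, *47*, 2822–2854.

Liu, J., & Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

Lozano, F. (2000). Model selection using Rademacher penalization. In *Proc. 2nd ICSC Symp. on Neural Computation*.

Maillard, G., & Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

Massart, P. (2000). Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.*, *9*, 245–303.

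McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics*, 148–188.

Nair, C. (2010). Capacity regions of two new classes of two-receiver broadcast channels. *IEEE Trans. Inf. Theory*, *56*, 4207–4214.

Neveu, J., & Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. In *Séminaire de Probabilités XXIII*, 239–247.

Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, *16*, 120–133.

Samorodnitsky, A. (2016). On the entropy of a noisy function. *IEEE Trans. Inf. Theory*, *62*, 5446–5464.

Sauer, N. (1972). On the density of families of sets. *J. Comb. Theory A*, *13*, 145–147.

Talagrand, M. (1988). Donsker classes of sets. *Probab. Theory Relat. Fields*, *78*, 169–191.

Vapnik, V., & Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theor. Probab. Appl.*, *16*, 264–280.

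Vapnik, V., & Chervonenkis, A. (1974). *Theory of pattern recognition* (in Russian). Moscow: Nauka.

Wolfowitz, J. (1957). The coding of messages subject to chance errors. *Illinois J. Math.*, *1*, 591–606.

Zhivotovskiy, N., & Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. *Theor. Comput. Sci.*, *742*, 27–49.
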